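\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Out}{out}
\DeclareMathOperator{\In}{in}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{An exact criterion for opinion separation in\\ tiered trust--mistrust networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For DeGroot-type opinion dynamics with trust and mistrust, Xia, Cao and Johansson showed that a fixed, structurally balanced set of root agents polarizes and confines all other opinions, whereas unbalanced roots neutralize the network. For time-varying networks their conditions are only sufficient, and they require weights bounded away from zero and spanning trees over uniformly bounded time intervals. We give a necessary and sufficient condition in a larger class of networks, which we call tiered. In such a network the agents can be ranked so that no coalition receives much more attention than it pays, once attention is weighted by a social power that has finite total variation in time. Self-weights are bounded below, but other weights may vanish, signs may change, leaders may listen to followers, and no connectivity is assumed. The class also contains all cut-balanced networks. We prove that some opinion can survive exactly when the network has a core, an object defined by a series in the weights. Each core splits into at most two camps with opposite limits, and every other opinion ends up between the extreme limits. Every network whose ties fade at individual power-law rates is tiered, and its number of cores solves a finite maximization over edge sets without positive cycles. The results extend to independent random switching with tiered mean weights, and to continuous time.
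\end{abstract}

\section{Introduction}

A community in which people both trust and mistrust one another may divide into hostile camps, or it may lose its convictions altogether. Structural balance theory \cite{CaHa56} identifies the sign patterns that are compatible with two camps. Combined with the averaging rule of DeGroot \cite{De74}, it leads to the model of Altafini \cite{Al13}, in which an agent reverses the opinions of those it mistrusts before averaging. On a fixed, strongly connected graph, balance decides between the two outcomes.

Xia, Cao and Johansson \cite{XCJ} studied time-varying networks with leaders and followers. They assume that nonzero weights are bounded away from zero, and that the union graph over each of a sequence of uniformly bounded intervals contains a spanning tree. If these union graphs have the same root set, and one bipartition of it agrees with the signs at all times, then the roots polarize and the other opinions end up between the two polarized values \cite[Theorem 5]{XCJ}. If every root set is unbalanced, all opinions tend to zero \cite[Theorem 6]{XCJ}. Nothing follows when ties fade, when balance is only approximate, or when the leaders pay a little attention to their followers.

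The exact criteria that we know for time-varying signed networks exclude this kind of hierarchy. Under uniform joint strong connectivity the moduli of the opinions agree in the limit \cite{Meng16,PMC16}, and Liu et al. \cite{Liu17} characterized exponential convergence to each type of limit. Proskurnikov, Matveev and Cao \cite{PMC16} classified the cut-balanced networks, in which the weights across every cut are comparable in the two directions, and posed the general directed case as an open problem; see also \cite{He14,PCC20}. In these classes every opinion converges, whereas the followers in \cite{XCJ} may oscillate forever. For unsigned networks there are sufficient conditions for consensus that allow growing intervals \cite{Lo07,OPS18}, slowly failing reciprocity \cite{MaGi13} or decaying weights on rooted graphs \cite{CCP26}. The decomposition--separation theorem \cite{So08,BoMa16} applies to every sequence of stochastic matrices, but it is expressed through absolute probabilities, which depend on the entire future of the network.

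In this paper we treat hierarchy and reciprocity together. We assume only that the network is \emph{tiered} (Definition \ref{def:tier}) and, in discrete time, that self-weights are bounded below. The constant root set of \cite{XCJ} is thereby replaced by a vector of social powers that has finite total variation and whose entries may tend to zero. Theorem \ref{thm:main} then identifies, from the weights, the groups that sustain an opinion of their own. It shows that each such group settles on opposite values and that these values bound all other opinions. In particular it gives a necessary and sufficient condition for neutralization. Together with its continuous-time version, it contains all the time-varying theorems of \cite{XCJ} and the cut-balanced classification of \cite{PMC16}. Finite variation cannot be weakened to any nonsummable monotone bound on the increments (Proposition \ref{prop:sharp}). On an arbitrary signed digraph whose ties fade at their own power-law rates, the network is automatically tiered, and Theorem \ref{thm:power} gives the number of surviving opinions in closed form.

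Several ideas are borrowed. The doubling of the agents is due to Hendrickx \cite{He14}. Reciprocity over intervals of bounded activity appears in \cite{MaHe16}, reciprocity in expectation in \cite{ToNe14}, and moving sets with finite boundary flow in \cite{So08,BoMa16}. The use of spanning trees to separate time scales comes from the theory of Markov chains with rare transitions \cite{FrWe}; for nonstationary chains of that type see \cite{Ts89}. Our Lyapunov function combines the geometric coefficients of Hendrickx and Tsitsiklis \cite{HeTs13} with the curves of Lov\'asz and Simonovits \cite{LoSi90}. The new point is to evaluate these curves at all subset sums of the social powers, which gives estimates that stay uniform as the powers degenerate.

Section \ref{se:mot} describes a network outside the reach of the earlier criteria, and Section \ref{se:problem} defines tiers and cores. Sections \ref{se:discrete} and \ref{se:continuous} treat discrete and continuous time. Section \ref{se:examples} works out examples, and Section \ref{se:conclusion} lists what remains open.

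\section{Motivating example}\label{se:mot}

Agents 1 and 2 mistrust each other, agent 3 trusts agent 1, and agent 4 trusts agent 2. Each of these four ties has absolute weight $1/5$, and every agent keeps the remaining weight for itself. By \cite{XCJ}, agents 1 and 2 polarize.

Now add two fading ties. At time $t$, agent 1 trusts agent 3 with weight $(t+1)^{-a}/5$, and agent 3 trusts agent 4 with weight $(t+1)^{-b}/5$, where $0<a,b\le1$. The graph is now strongly connected and unbalanced at every time, and every tie has infinite total weight. This suggests neutralization. On the other hand, the matrices converge to those of a polarizing network. Neither argument is valid, since the weights are not bounded below and the network is not cut-balanced.

We shall see that agents 1 and 2 polarize if $a+b>1$, and that all opinions tend to zero if $a+b\le1$. The conflicting tie belongs to agent 3, and it must be discounted by that agent's social power, which is of order $t^{-a}$.

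\section{Problem formulation}\label{se:problem}

Let $\V=\{1,\ldots,N\}$ be the set of agents. The discrete-time model is
\begin{equation}\label{eq:dt}
x(t+1)=P(t)x(t),\qquad \sum_j|p_{ij}(t)|=1,\qquad p_{ii}(t)\ge\alpha>0 .
\end{equation}
The continuous-time model, with locally integrable $a_{ij}$, is
\begin{equation}\label{eq:ct}
\dot x_i=-\sum_{j\ne i}|a_{ij}(t)|\big(x_i-\sgn(a_{ij}(t))x_j\big).
\end{equation}
When the weight indexed by $ij$ is nonzero, we say that $i$ \emph{listens} to $j$ and draw an edge from $j$ to $i$. A \emph{root} of a graph is a vertex with a path to every other vertex. We write $r^\pm=\max\{\pm r,0\}$, and $f_k\asymp g_k$ means that $f_k/g_k$ lies between two positive constants for all large $k$.

Fix times $0=t_0<t_1<\cdots$ tending to infinity. For $i\ne j$ the accumulated trust and mistrust are
\[
w^\pm_{ij}(k)=\sum_{t_k\le t<t_{k+1}}p_{ij}(t)^\pm\qquad\text{or}\qquad w^\pm_{ij}(k)=\int_{t_k}^{t_{k+1}}a_{ij}(t)^\pm\,dt .
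\]
Put $w^\pm_{ii}=0$ and $w_{ij}=w^+_{ij}+w^-_{ij}$. We always choose the times so that $\sum_jw_{ij}(k)\le B$ for a constant $B$. This is possible for every network; in (\ref{eq:dt}) one may take $t_k=k$. The lengths $t_{k+1}-t_k$ need not be bounded.

Give each agent $i$ two copies $i^+$ and $i^-$. Write $\bar X$ for the set of copies of the agents in $X$, and put $\bar w_k(i^\sigma,j^\tau)=w^{\sigma\tau}_{ij}(k)$. A \emph{coalition} is a set $S=\{i^{\sigma_i}:i\in X\}$, that is, a group $X$ divided into two camps, either of which may be empty. Exchanging the camps gives $-S$.

Suppose that the agents of a set $\U$ carry weights $\mu_i(k)\ge0$, called \emph{powers}. Both copies of $i$ receive the power $\mu_i(k)$, and $\mu_k(S)$ is the total power of $S$. The attention paid and received by a coalition $S\subseteq\bar\U$ are
\[
\Out_k(S)=\sum_{v\in S}\ \sum_{u\in\bar\V\setminus S}\mu_v(k)\bar w_k(v,u),\qquad
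\In_k(S)=\sum_{v\in\bar\U\setminus S}\ \sum_{u\in S}\mu_v(k)\bar w_k(v,u).
\]
Both sums include the term $\sum_{i,j\in X}\mu_iw_{ij}^{-\sigma_i\sigma_j}$, which measures the ties inside $X$ that contradict the camps.

\begin{definition}\label{def:tier}
The network is \emph{tiered} if $\V$ has a partition into nonempty tiers $\V_1,\ldots,\V_L$, from highest to lowest, with the following property. For each $\ell$ there are powers $\mu(k)=\mu^{(\ell)}(k)$ on $\U_\ell=\V_\ell\cup\cdots\cup\V_L$ such that
\begin{itemize}
\item[(T1)] $\mu_i(k)=1$ on $\V_\ell$, $\mu_i(k)\to0$ on $\U_\ell\setminus\V_\ell$, and $\sum_k|\mu_i(k+1)-\mu_i(k)|<\infty$ for all $i\in\U_\ell$;
\item[(T2)] $\In_k(S)\le K\Out_k(S)+\delta_k$ for all $k$ and all coalitions $S\subseteq\bar\U_\ell$, where $K\ge1$, $\delta_k\ge0$ and $\sum_k\delta_k<\infty$.
\end{itemize}
\end{definition}

Removing the common term shows that (T2) follows from the sign-free condition
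\begin{equation}\label{eq:cut}
\sum_{i\in\U_\ell\setminus X,\ j\in X}\mu_i(k)w_{ij}(k)\le K\sum_{i\in X,\ j\in\V\setminus X}\mu_i(k)w_{ij}(k)+\delta_k\qquad(X\subseteq\U_\ell).
\end{equation}
Any nonnegative left null vector of the Laplacian of $(w_{ij}(k))_{i,j\in\U_\ell}$ satisfies (\ref{eq:cut}), and such a vector is the usual social power of the DeGroot model. The substance of the definition is thus that power settles down, up to bounded factors.

\begin{definition}\label{def:core}
In tier $\ell$, the \emph{cost} of a sequence of coalitions $S_k\subseteq\bar\U_\ell$ is
\begin{equation}\label{eq:cost}
\sum_k\big[\Out_k(S_k)+\mu_k(S_{k+1}\setminus S_k)\big].
\end{equation}
If the cost is finite, then $S_k\cap\bar\V_\ell$ is eventually constant, because $\mu=1$ on $\V_\ell$. This constant set is called a \emph{trace}. A \emph{core} is a minimal nonempty trace.
\end{definition}

A coalition therefore pays for listening to outsiders, for violating structural balance, and for recruiting a member or moving one to the other camp. Each payment is discounted by the power of the agent concerned. Cores are defined without reference to any solution. Indeed, by a diagonal argument, $C$ is a trace exactly when the minimum of the first $n$ terms of (\ref{eq:cost}), subject to $S_k\cap\bar\V_\ell=C$, is bounded in $n$; this minimum is a shortest-path length. Our goal is to show that the cores determine how the opinions separate.

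\section{Discrete-time model}\label{se:discrete}

Following \cite{He14}, put $y_{i^\sigma}=\sigma x_i$. Then
\[
y(t+1)=Q(t)y(t),\qquad Q(t)=\begin{bmatrix}P(t)^+&P(t)^-\\P(t)^-&P(t)^+\end{bmatrix}.
\]
The matrices $Q(t)$ are stochastic, and their off-diagonal entries add up to $\bar w_k$ over the $k$-th interval. Since $\|y(t)\|_\infty$ does not increase, we normalize solutions so that it is at most 1.

For $X\subseteq\bar\V$ let $\Phi^X(t,s)=Q_{XX}(t-1)\cdots Q_{XX}(s)$ and $\Phi^X_k=\Phi^X(t_{k+1},t_k)$. For a matrix $M$ we write $M(v,S)=\sum_{u\in S}M(v,u)$. For any real $\theta$, variation of constants gives
\begin{equation}\label{eq:vc}
y_X(t)-\theta\one=\Phi^X(t,t_k)\big(y_X(t_k)-\theta\one\big)+\sum_{s=t_k}^{t-1}\Phi^X(t,s+1)Q_{XX^c}(s)\big(y_{X^c}(s)-\theta\one\big).
\end{equation}
In particular, let $\theta\ge-1$ and let $X,Y$ be disjoint. If $y(t_k)\le\theta$ on $X$, and $y\le\theta$ outside $X\cup Y$ throughout the $k$-th interval, then
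\begin{equation}\label{eq:mp}
\max_{v\in X}y_v(t)\le\theta+2\sum_{v\in X,\,u\in Y}\bar w_k(v,u),\qquad t_k\le t\le t_{k+1}.
\end{equation}

In the next four lemmas the network is tiered, the tier $\ell$ is fixed, $\U=\U_\ell$, and $R_k=\Phi_k^{\bar\U}$. Vectors, including $\mu(k)$, are indexed by $\bar\U$.

\begin{lemma}\label{lm:ring}
Distinct cores are disjoint, and every trace is a union of cores. If $\C$ is a core, so is $-\C$.
\end{lemma}
{\it Proof.} Let $(S_k)$ and $(S'_k)$ have finite cost. By symmetry $(-S_k)$ has finite cost. We have
\[
\mu_k(S'_k\setminus S'_{k+1})=\mu_k(S'_{k+1}\setminus S'_k)+\mu_k(S'_k)-\mu_k(S'_{k+1}).
\]
The last two terms telescope up to the variation of $\mu$, so the left side is summable. A vertex enters $S_k\setminus S'_k$ only by entering $S_k$ or leaving $S'_k$. Moreover, $\Out_k(S_k\setminus S'_k)\le\Out_k(S_k)+\In_k(S'_k)$, which is summable by (T2). Hence the finite family of traces is closed under differences, and so under intersections. The assertions follow. \hfill$\Box$

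We list the cores of all tiers as $\pm\C_1,\ldots,\pm\C_d$, where $d\ge0$. The groups of agents underlying $\C_1,\ldots,\C_d$ are disjoint. The next lemma passes from accumulated weights to transition matrices.

\begin{lemma}\label{lm:window}
There are $\eta\in(0,1]$ and $K_1\ge1$, depending only on $N,\alpha,B,K$, such that $R_k(v,v)\ge\eta$ for all $v\in\bar\U$ and, for every coalition $S\subseteq\bar\U$,
\begin{align}
\sum_{v\in S}\mu_v(k)\big(1-R_k(v,S)\big)&\ge\eta^2\Out_k(S),\label{eq:w1}\\
\sum_{v\in\bar\U\setminus S}\mu_v(k)R_k(v,S)&\le K_1\big(\Out_k(S)+\delta_k\big),\label{eq:w2}\\
\sum_{v\in S}\mu_v(k)\big(1-\Phi^S_k(v,S)\big)&\le K_1\big(\Out_k(S)+\delta_k\big).\label{eq:w3}
\end{align}
\end{lemma}
{\it Proof.} Consider the random walk whose successive transition matrices are $Q(t_{k+1}-1),\ldots,Q(t_k)$. Then $\Phi_k^X(v,u)$ is the probability of going from $v$ to $u$ without leaving $X$. Since $\ln p\ge-(1-p)/\alpha$ for $\alpha\le p\le1$, the walk stays at a given vertex during any part of the interval with probability at least $\eta=e^{-B/\alpha}$. Trajectories with exactly one jump give $\Phi_k^{\bar\V}(v,u)\ge\eta^2\bar w_k(v,u)$. As $1-R_k(v,S)\ge\Phi_k^{\bar\V}(v,\bar\V\setminus S)$, this proves (\ref{eq:w1}).

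Now start the walk from the measure $\mu=\mu(k)$ and stop it when it leaves $\bar\U$. Let $h_u$ be the mass of the trajectories that visit $u\in\bar\U$. On such a trajectory, pass from $u$ to the vertex from which $u$ was first entered, and repeat until the starting vertex is reached. This yields a simple path whose jumps occur at distinct times. The probability of prescribed jumps at prescribed distinct times is at most the product of the corresponding entries. Summing over times and paths gives
\[
h^T\le\sum_{n=0}^{2N-1}\mu^TA^n,\qquad A=\big(\bar w_k(v,u)\big)_{v,u\in\bar\U}.
\]
Condition (T2) for a single vertex reads
\begin{equation}\label{eq:single}
(\mu^TA)_u=\In_k(\{u\})\le KB\mu_u+\delta_k .
\end{equation}
The column sums of $A$ are at most $2NB$, so $h_u\le K'(\mu_u+\delta_k)$ with $K'=K'(N,B,K)$. The trajectories that jump from $v$ to $u$ at some time have mass at most $h_v\bar w_k(v,u)$.

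Every trajectory counted in (\ref{eq:w2}) jumps from $\bar\U\setminus S$ into $S$, and every trajectory counted in (\ref{eq:w3}) jumps out of $S$. The two left sides are therefore at most $K'(\In_k(S)+2NB\delta_k)$ and $K'(\Out_k(S)+2NB\delta_k)$. Condition (T2) completes the proof. \hfill$\Box$

We next construct the Lyapunov function. Let $m_1(k)\le\cdots\le m_q(k)$ be the powers $\mu_k(X)$ of all $q=2^{|\bar\U|}$ subsets $X\subseteq\bar\U$, listed with multiplicity. Put $\rho=\eta^3/(4K_1)$. For $z\ge0$ define
\begin{align}
\Lambda_k(z)&=\sum_{j=1}^q\rho^j\int_0^\infty\min\big\{\mu_k(\{z>\xi\}),\,m_j(k)\big\}\,d\xi\nonumber\\
&=\sum_{j=1}^q\rho^j\max\big\{\pi^Tz:\ 0\le\pi\le\mu(k),\ \one^T\pi\le m_j(k)\big\}.\label{eq:lyap}
\end{align}
The two expressions agree because the maximum is attained by filling the largest coordinates of $z$ first. The second shows that $\Lambda_k$ is monotone, subadditive and positively homogeneous. The first gives
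\begin{equation}\label{eq:lprop}
\rho^q\mu(k)^Tz\le\Lambda_k(z)\le\mu(k)^Tz,\qquad \Lambda_k(z)=\int_0^\infty\Lambda_k(\one_{\{z>\xi\}})\,d\xi .
\end{equation}
From $k$ to $k+1$ every subset sum, and hence every $m_j$, changes by at most $\Delta_k=\|\mu(k+1)-\mu(k)\|_1$. Thus
\begin{equation}\label{eq:lvar}
|\Lambda_{k+1}(z)-\Lambda_k(z)|\le\Delta_k\|z\|_\infty .
\end{equation}

\begin{lemma}\label{lm:lyap}
Let $\beta=\eta^3\rho^q/2$. For every coalition $S\subseteq\bar\U$,
\[
\Lambda_k(R_k\one_S)\le\Lambda_k(\one_S)-\beta\Out_k(S)+\delta_k .
\]
\end{lemma}
{\it Proof.} Drop the index $k$. Put $f=R\one_S$, $m=\mu(S)$ and $M(\xi)=\mu(\{f>\xi\})$. Choose $r$ with $m_r=m$, and consider
\[
D_j=\int_0^1\min\{M(\xi),m_j\}\,d\xi-\min\{m,m_j\}.
\]
For $j<r$ we have $D_j\le0$. For $j>r$, by (\ref{eq:w2}),
\[
D_j\le\int_0^1(M(\xi)-m)^+d\xi\le\sum_{v\in\bar\U\setminus S}\mu_vf_v\le K_1(\Out(S)+\delta).
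\]
Outside $S$ we have $f_v\le1-R(v,v)\le1-\eta$. So $\{f>\xi\}\subseteq S$ for $\xi>1-\eta$, and by (\ref{eq:w1}),
\[
-D_r=\int_0^1(m-M(\xi))^+d\xi\ge\sum_{v\in S}\mu_v\min\{\eta,1-f_v\}\ge\eta\sum_{v\in S}\mu_v(1-f_v)\ge\eta^3\Out(S).
\]
Since $\sum_{j>r}\rho^j\le2\rho^{r+1}$, we obtain
\[
\sum_j\rho^jD_j\le\rho^r\big[-\eta^3\Out(S)+2\rho K_1(\Out(S)+\delta)\big]=\tfrac12\eta^3\rho^r\big(\delta-\Out(S)\big).
\]
This implies the claim, because $\rho^q\le\rho^r\le1$. \hfill$\Box$

\begin{lemma}\label{lm:level}
Let $z(k)\in[0,2]^{\bar\U}$, $k\ge k_0$, be vectors whose supports are coalitions. Suppose that
\[
e_k=\mu(k)^T\big(z(k+1)-R_kz(k)\big)^+
\]
is summable. Then the coalitions $S_k^\xi=\{z(k)>\xi\}$ have finite cost for almost every $\xi>0$. For $v\in\bar\V_\ell$ the limit of $z_v(k)$ exists, and
\begin{equation}\label{eq:small}
\lim_kz_v(k)\le\rho^{-q}\Big(\mu(k_0)^Tz(k_0)+2\sum_{k\ge k_0}(e_k+\delta_k+\Delta_k)\Big).
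\end{equation}
\end{lemma}
{\it Proof.} Put $G_k=\int_0^2\Out_k(S_k^\xi)\,d\xi$. The identity $z(k)=\int_0^2\one_{S_k^\xi}\,d\xi$ expresses $z(k)$ as a finite positive combination of indicators of coalitions. Subadditivity, Lemma \ref{lm:lyap} and (\ref{eq:lprop}) give $\Lambda_k(R_kz(k))\le\Lambda_k(z(k))-\beta G_k+2\delta_k$. Also $\Lambda_k(z(k+1))\le\Lambda_k(R_kz(k))+e_k$. With (\ref{eq:lvar}),
\begin{equation}\label{eq:descent}
\Lambda_{k+1}(z(k+1))\le\Lambda_k(z(k))-\beta G_k+2(e_k+\delta_k+\Delta_k).
\end{equation}
Hence $\sum_kG_k<\infty$. Next,
\[
\big(R_kz(k)-z(k)\big)_v^+\le\int_0^2\one[v\notin S_k^\xi]\,R_k(v,S_k^\xi)\,d\xi ,
\]
so (\ref{eq:w2}) yields
\begin{equation}\label{eq:up}
\int_0^2\mu_k(S_{k+1}^\xi\setminus S_k^\xi)\,d\xi=\mu(k)^T\big(z(k+1)-z(k)\big)^+\le e_k+K_1(G_k+2\delta_k).
\end{equation}
The cost of $(S_k^\xi)$ is therefore integrable in $\xi$, and so finite almost everywhere. For $v\in\bar\V_\ell$, the bounded sequence $z_v(k)$ has summable upward increments by (\ref{eq:up}), and so it converges. Summing (\ref{eq:descent}) and using (\ref{eq:lprop}) gives (\ref{eq:small}). \hfill$\Box$

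\subsection{The network is tiered}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that the network of system (\ref{eq:dt}) is tiered, with cores $\pm\C_1,\ldots,\pm\C_d$. For every solution, started at any time, there are numbers $c_1,\ldots,c_d$, linear in the initial state, with the following properties.
\begin{itemize}
\item[(i)] If $i^\sigma\in\C_a$, then $x_i(t)\to\sigma c_a$.
\item[(ii)] If an agent $i\in\V_\ell$ belongs to no core, then $\limsup_t|x_i(t)|\le M_\ell$. Here $M_\ell$ is the largest $|c_a|$ among the cores of tiers $1,\ldots,\ell-1$, and $M_\ell=0$ if there are none.
\item[(iii)] For all large $k$, the map from the initial state $x(t_k)\in\R^N$ to $(c_1,\ldots,c_d)$ is onto $\R^d$. If every $P(t)$ is nonsingular, this holds for $k=0$ as well.
\end{itemize}
In particular, all solutions from all starting times tend to zero if and only if there is no core.
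\end{theorem}

{\it Proof.} Let $\C$ be a core of tier $\ell$, and let it be the trace of $(S_k)$. For $c\in[-1,1]$ put
\begin{equation}\label{eq:z}
z_v(k)=|y_v(t_k)-c|\,\one[v\in S_k].
\end{equation}
For $v\in S_k$, separating the trajectories of the walk that stay in $S_k$ from the others gives
\[
|y_v(t_{k+1})-c|\le(R_kz(k))_v+2\big(1-\Phi_k^{S_k}(v,S_k)\big).
\]
By (\ref{eq:w3}),
\begin{equation}\label{eq:e}
e_k\le2K_1\big(\Out_k(S_k)+\delta_k\big)+2\mu_k(S_{k+1}\setminus S_k).
\end{equation}
This bound is summable and does not depend on the solution, so Lemma \ref{lm:level} applies to (\ref{eq:z}).

We also note that $\bar w_k(v,u)\to0$ in each of the following cases.
\begin{itemize}
\item[(a)] $v\in\bar\V_\ell$ and $u$ is in a lower tier. This follows from (\ref{eq:single}) and (T1).
\item[(b)] $v\in\C$ and $u\notin\C$. Either (a) applies, or for large $k$ the weight is at most $\Out_k(S_k)$.
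\item[(c)] $v\in\bar\V_\ell\setminus\C$ and $u\in\C$. For large $k$ the weight is at most $\In_k(S_k)$.
\end{itemize}

(i) Take $c=-1$. By Lemma \ref{lm:level}, $y_v(t_k)+1$ converges for every $v\in\C$. Suppose that two of these limits differ. For almost every $\xi$ between them, $(S_k^\xi)$ has finite cost and its trace is a nonempty proper subset of $\C$. This contradicts minimality, so $y_v(t_k)$ has a common limit on $\C$. Apply (\ref{eq:mp}) to $X=\C$ and to $X=-\C$, with $Y=X^c$. By (b), the convergence holds along all times $t$.

(ii) We use induction on $\ell$. Fix $\theta>M_\ell$. By (i) and the induction hypothesis, $y(t)\le\theta$ outside $\bar\U_\ell$ for all large $t$; for $\ell=1$ this is vacuous. Put $z(k)=(y(t_k)-\theta\one)^+$ on $\bar\U_\ell$. Its support is a coalition because $\theta>0$. By (\ref{eq:vc}), $z(k+1)\le R_kz(k)$ for large $k$, so Lemma \ref{lm:level} applies.

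Let $X$ consist of the vertices of $\bar\V_\ell$ that lie in no core. If $z_v(k)$ had a positive limit for some $v\in X$, then $v$ would lie in a trace, and hence in a core by Lemma \ref{lm:ring}. Thus $\limsup_ky_v(t_k)\le\theta$ on $X$. Apply (\ref{eq:mp}) with $Y=\bar\U_\ell\setminus X$ and any threshold above $\theta$. By (a) and (c), $\limsup_ty_v(t)\le\theta$ on $X$. The set $X$ contains both copies of each of its agents, so letting $\theta\downarrow M_\ell$ proves (ii).

(iii) Fix $a$. Start at time $t_{k_0}$ with $x_i=\sigma$ for $i^\sigma\in\C_a$, and with all other opinions zero. Apply (\ref{eq:small}) to (\ref{eq:z}) for the core $\C_b$, taking $c=1$ if $b=a$ and $c=0$ otherwise. For large $k_0$ the vector $z(k_0)$ is supported on tiers below that of $\C_b$, where the powers tend to zero. By (\ref{eq:e}), the right side of (\ref{eq:small}) tends to zero as $k_0\to\infty$. The images of these $d$ initial states therefore tend to the standard basis of $\R^d$, and the map is onto for large $k_0$. If all $P(t)$ are nonsingular, every state at time $t_{k_0}$ is reached from time 0. \hfill$\Box$

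Whenever the map in (iii) is onto, the numbers $|c_a|$ are nonzero and distinct for almost all initial states. A late start cannot be avoided in general, since a singular $P(t)$ may annihilate a mode. The simplest special cases already contain the discrete-time switching theorems of \cite{XCJ}.

\begin{corollary}\label{cor}
Let $\gamma>0$.
\begin{itemize}
\item[(a)] Suppose that, for every $k$, the edges with $w_{ij}(k)\ge\gamma$ form a graph with the same nonempty root set $\V^s$, and that $\sum_kw_{ij}(k)<\infty$ for $i\in\V^s$, $j\notin\V^s$. If some signs $\sigma_i$ satisfy
\begin{equation}\label{eq:frus}
\sum_k\sum_{i,j\in\V^s}w_{ij}^{-\sigma_i\sigma_j}(k)<\infty,
\end{equation}
then $d=1$, $x_i(t)\to\sigma_ic_1$ on $\V^s$, and $\limsup_t|x_i(t)|\le|c_1|$ for all $i$. If no signs satisfy (\ref{eq:frus}), all solutions tend to zero.
\item[(b)] Suppose that, with $\mu\equiv1$ on $\V$, every nonempty coalition has $\Out_k(S)\ge\gamma$ for all $k$. Then all solutions tend to zero.
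\end{itemize}
\end{corollary}
{\it Proof.} (a) Take the tiers $\V^s$ and, if it is nonempty, $\V\setminus\V^s$. Let the powers be the indicators of the tiers. The left side of (\ref{eq:cut}) never exceeds $NB$. In the first tier it is summable if $X\cap\V^s=\emptyset$, and zero if $X\supseteq\V^s$. For any other $X$ the sum on the right is at least $\gamma$, since a root set is strongly connected. In the second tier that sum is at least $\gamma$ for every $X\ne\emptyset$. So the network is tiered. The same bounds show that a nonempty trace must be a coalition on all of $\V^s$. Such a coalition is a trace exactly when (\ref{eq:frus}) holds.

(b) There is a single tier, and every sequence of finite cost is eventually empty. \hfill$\Box$

\begin{remark}\label{re:xcj}
Theorems 3 and 5 of \cite{XCJ} are the case of (a) in which all the summable terms vanish. The state $x_i=\sigma_i$ is then stationary on $\V^s$, so $c_1\ne0$ for almost all $x(0)$. Theorems 4 and 6 of \cite{XCJ} fall under (b): a nonempty coalition with $\Out_k(S)=0$ would contain the root set of the $k$-th union graph and provide a bipartition of it that agrees with all signs. The periodic example in \cite{XCJ} shows that the opinions in (ii) need not converge.
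\end{remark}

The finite variation required in (T1) is sharp in the following sense.

\begin{proposition}\label{prop:sharp}
Let $\varepsilon_k\le1/2$ decrease to zero, with $\sum_k\varepsilon_k=\infty$. There is a two-agent network that satisfies Definition \ref{def:tier}, except that finite variation is replaced by $|\mu_i(k+1)-\mu_i(k)|\le\varepsilon_k$, and that has a nonempty trace of cost zero although all its solutions tend to zero.
\end{proposition}
{\it Proof.} Take $t_k=k$ and
\[
P(t)=\begin{bmatrix}1&0\\-1/2&1/2\end{bmatrix}\ (t\text{ even}),\qquad
P(t)=\begin{bmatrix}1-\varepsilon_t&\varepsilon_t\\1/2&1/2\end{bmatrix}\ (t\text{ odd}).
\]
The tiers are $\{1\}$ and $\{2\}$. For the first tier put $\mu_2(k)=0$ for even $k$ and $\mu_2(k)=\varepsilon_k$ for odd $k$. Then (\ref{eq:cut}) holds in both tiers with $K=2$ and $\delta_k=0$, and the constant coalition $\{1^+,2^+\}$ has cost zero. For odd $t$, the quantity $r(t)=x_2(t)+x_1(t)/3$ satisfies $r(t+2)=r(t)/4+O(\varepsilon_t)$, so it tends to zero. Also $x_1(t+2)=(1-4\varepsilon_t/3)x_1(t)+\varepsilon_tr(t)$. The sum of $\varepsilon_t$ over odd $t$ diverges, so $x_1\to0$, and then $x_2\to0$. \hfill$\Box$

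\subsection{Every tie fades at its own rate}

A \emph{scale} is a set of positive sequences that contains the constant 1, is closed under products and quotients, and has only eventually monotone members. The sequences $k^a(\ln k)^b$ with real $a,b$ form a scale. Among finitely many members of a scale, one is eventually the largest and one is eventually the smallest.

Suppose that each $w_{ij}^\pm$ is either summable or satisfies $w_{ij}^\pm\asymp g_{ij}^\pm$ with $g^\pm_{ij}$ in a given scale. Put $g_{ij}^\pm=0$ in the summable case, and $g_{ij}=g_{ij}^++g_{ij}^-$. The weights may fluctuate by bounded factors, and the edges may switch arbitrarily inside each interval. We construct the tiers one after another, starting from $\U=\V$.

In the graph of $g$ on $\U$, choose a strongly connected component $Z$ whose members listen to nobody in $\U\setminus Z$. For $i\in Z$ let $\tau_i$ be the sum, over the spanning trees of $Z$ rooted at $i$, of the products of their weights $g$. Then $\tau_i\asymp h_i$ for a member $h_i$ of the scale. Let $h$ be the eventually largest of the $h_i$. The next tier consists of the $i\in Z$ with $\lim h_i/h>0$. Put $\mu_i=1$ on this tier, $\mu_i=h_i/h$ on the rest of $Z$, and $\mu_i=0$ on $\U\setminus Z$. Remove the tier from $\U$ and repeat.

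In tier $\ell$, call a pair $(v,u)\in\bar\U_\ell\times\bar\V$ \emph{essential} if $\sum_k\mu_v(k)\bar w_k(v,u)=\infty$. For $v\in\bar\V_\ell$ let $E(v)$ consist of $v$ and all vertices reached from it by chains of essential pairs.

\begin{theorem}\label{thm:scale}
If each $w_{ij}^\pm$ is summable or comparable to a member of one scale, then the network is tiered, with the tiers just constructed. A vertex $v\in\bar\V_\ell$ lies in a core if and only if $E(v)$ is a coalition contained in $\bar\U_\ell$. That core is then $E(v)\cap\bar\V_\ell$.
\end{theorem}
{\it Proof.} The powers are bounded and eventually monotone, so (T1) holds. Put $\nu_i=\tau_i/h$ on $Z$ and $\nu_i=0$ on $\U\setminus Z$. Then $\nu_i\asymp\mu_i$ on $Z$. The Markov chain tree theorem \cite[Ch. 6]{FrWe} states that $(\tau_i)$ is a left null vector of the Laplacian of $g$ on $Z$. Hence
\begin{equation}\label{eq:inv}
\sum_{i\in\U}\nu_ig_{ij}=\nu_j\sum_{i\in\U}g_{ji},\qquad j\in\U .
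\end{equation}
Summing over $j\in X$ gives (\ref{eq:cut}). The summable weights and finitely many initial intervals are absorbed in $\delta_k$.

If $E(v)$ is a coalition in $\bar\U_\ell$, then the constant sequence $E(v)$ has finite cost, and $v$ lies in a core by Lemma \ref{lm:ring}. Conversely, let $v$ lie in the trace of $(S_k)$. For each essential pair $(v',u)$, the sequence $\mu_{v'}(k)\bar w_k(v',u)$ is comparable to a member of the scale. The minimum of these sequences, if there are any, is thus comparable to one of them and is not summable. So for infinitely many $k$, $\Out_k(S_k)$ is smaller than all of them, and no essential pair leaves $S_k$. For such large $k$ we have $E(v)\subseteq S_k$. Hence $E(v)$ is a coalition in $\bar\U_\ell$, and its trace lies in every trace that contains $v$. \hfill$\Box$

For power laws, $d$ can be found without constructing tiers. Suppose that each $w^\pm_{ij}(k)$ is summable or comparable to $k^{-\kappa}$ with its own real exponent $\kappa\in[0,1]$. A \emph{selection} is a set of signed edges of the second kind in which every agent listens along at most one edge, and every directed cycle has an odd number of negative edges. Its \emph{score} is the sum of $1-\kappa$ over its edges.

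\begin{theorem}\label{thm:power}
For such power-law weights, let $n^*$ be the largest number of edges in a selection of maximal score. Then $d=N-n^*$. In particular, all solutions from all starting times tend to zero if and only if some selection of maximal score has $N$ edges.
\end{theorem}

The proof is given in the Appendix.

\subsection{The matrices $P(t)$ are random}

For independent switching, only the mean weights need to be tiered.

\begin{theorem}\label{thm:random}
Let $P(0),P(1),\ldots$ be independent random matrices satisfying (\ref{eq:dt}) with a fixed $\alpha$. Take $t_k=k$ and $w^\pm_{ij}(k)=\mathbb E[p_{ij}(k)^\pm]$ for $i\ne j$. Suppose that these weights are tiered, and define the cores from them. Then for each starting time and initial state, (i) and (ii) of Theorem \ref{thm:main} hold almost surely, with random $c_a$. Almost surely, the map in (iii) is onto for all large $k$.
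\end{theorem}
{\it Proof.} Now $R_k$ is a principal submatrix of $Q(k)$, with diagonal entries at least $\alpha$. The expectations of the left sides of (\ref{eq:w1}), (\ref{eq:w2}) and (\ref{eq:w3}) are $\Out_k(S)$, $\In_k(S)$ and $\Out_k(S)$. So these inequalities hold in expectation with $\eta=\alpha$ and $K_1=K$. The proof of Lemma \ref{lm:lyap} bounds each $D_j$ by a deterministic multiple of one of these left sides. That lemma therefore also holds in expectation.

Let $\mathcal F_k$ be generated by $P(0),\ldots,P(k-1)$. For adapted $z(k)$, independence shows that (\ref{eq:descent}) and (\ref{eq:up}) hold after conditioning both sides on $\mathcal F_k$. We use the Robbins--Siegmund theorem \cite{RoSi71}: if nonnegative adapted sequences satisfy $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k+b_k-g_k$, then almost surely on $\{\sum b_k<\infty\}$ the sequence $X_k$ converges and $\sum g_k<\infty$. Apply it first to $\Lambda_k(z(k))$, and then to the partial sums of the left side of (\ref{eq:up}). This gives the finite-cost and convergence assertions of Lemma \ref{lm:level} almost surely on $\{\sum_k\mathbb E[e_k\mid\mathcal F_k]<\infty\}$.

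For (\ref{eq:z}), the conditional mean of $e_k$ obeys the deterministic bound (\ref{eq:e}), which proves (i). For (ii), use all rational $\theta>0$. Once the higher tiers are below $\theta$ at time $k$, $e_k$ vanishes for every value of $P(k)$, so the induction goes through on the event $\{\theta>M_\ell\}$. There are no intermediate times, so (\ref{eq:mp}) is not needed.

Finally, (\ref{eq:small}) holds in expectation for (\ref{eq:z}). The images considered in the proof of (iii) thus tend to the standard basis in probability. The map from time $k$ factors through the map from time $k+1$, so its rank is nondecreasing in $k$. Almost surely the rank is eventually $d$. \hfill$\Box$

For example, Theorem \ref{thm:power} remains valid when the edges are drawn independently over time, with probabilities comparable to $t^{-\kappa}$ and with weights bounded below when present.

\section{Continuous-time model}\label{se:continuous}

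\begin{theorem}\label{thm:ct}
Suppose that the network of system (\ref{eq:ct}) is tiered. Then (i) and (ii) of Theorem \ref{thm:main} hold, and the map $x(0)\mapsto(c_1,\ldots,c_d)$ is onto $\R^d$. Thus $x(t)\to0$ for every $x(0)$ if and only if there is no core. Corollary \ref{cor} and Theorems \ref{thm:scale} and \ref{thm:power} hold for (\ref{eq:ct}) as well.
\end{theorem}
{\it Proof.} The doubled system is $\dot y=-W(t)y$, where $W(t)$ is the Laplacian with weight $a_{ij}(t)^{\sigma\tau}$ on the pair $(i^\sigma,j^\tau)$. Let $\Phi^X$ be the transition matrix of $\dot z=-W_{XX}(t)z$. Formula (\ref{eq:vc}) holds with an integral in place of the sum and $-W_{XX^c}$ in place of $Q_{XX^c}$. It implies (\ref{eq:mp}) as before.

Divide $[t_k,t_{k+1}]$ into intervals $J$ with $\omega_J=\int_J\|W\|_\infty\,dt\le1/2$. The matrices $I-\int_JW\,dt$ are stochastic, their diagonal entries are at least $1/2$, and their off-diagonal entries add up to $\bar w_k$. These are the only properties of $Q(t)$ used in Lemma \ref{lm:window}. Each principal submatrix differs from the corresponding transition matrix over $J$ by $O(\omega_J^2)$, and all these matrices have norm at most 1. The products therefore converge to $\Phi^X_k$ as $\max_J\omega_J\to0$. Hence Lemma \ref{lm:window} holds with $\alpha=1/2$, and the entries of $\Phi^X_k$ are nonnegative and nondecreasing in $X$.

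The remaining proofs use the dynamics only through these facts. The flow is invertible, so (iii) holds from time 0. \hfill$\Box$

\begin{remark}
Theorems 8 and 9 of \cite{XCJ} follow as in Remark \ref{re:xcj}, since their dwell times and absolute weights are bounded below. A cut-balanced network satisfies (\ref{eq:cut}) with one tier and $\mu\equiv1$. Its cores are the structurally balanced components of the graph of signed edges of infinite total weight, and all other opinions tend to zero. This is the classification in \cite[Theorems 3 and 4]{PMC16}. We do not claim to contain the unsigned results of \cite{Lo07,OPS18,MaGi13,CCP26}, whose hypotheses are of a different kind.
\end{remark}

\section{Illustrative examples}\label{se:examples}

In these examples $t_k=k$ and all self-weights exceed $1/2$, so every $P(t)$ is nonsingular.

Consider first the network of Section \ref{se:mot}. The best selection with at most three edges has score 3. The only selection with four edges is the cycle in which 1 listens to 3, 3 to 4, 4 to 2, and 2 to 1. Its score is $4-a-b$. By Theorem \ref{thm:power}, $d=0$ if $a+b\le1$, and $d=1$ otherwise. The first tier is $\{1,2\}$, with powers $(1,1,k^{-a},k^{-a-b})$. For $a+b>1$ we find $E(1^+)=\{1^+,2^-,3^+\}$, so $\{1^+,2^-\}$ is a core. Agents 1 and 2 then polarize for almost all $x(0)$, and the other opinions end up between theirs.

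In the second example the edges of nonvanishing weight contain no spanning tree. Agent 3 trusts agent 1, and agent 4 trusts agent 2, with constant weights. Agents 1 and 2 return this trust with exponent $a\in(0,1]$. Agent 3 trusts agent 2 with exponent $b$, and agent 4 mistrusts agent 1 with exponent $b'$, where $0<b\le b'\le1$. The best scores with two, three and four edges are $2$, $3-a-b$ and $4-2a-b-b'$. Hence two independent opinions survive if $a+b>1$, one survives if $a+b\le1<a+b'$, and none survives if $a+b'\le1$. The graph of edges of infinite total weight is the same in all three cases.

The last example shows why coalitions must be allowed to move. Agents 1 and 2 mistrust each other with weight $1/5$. Agents 1 and 3 share a tie whose sign $s(t)$ changes at times $0<T_1<T_2<\cdots$. Agent 3 gives this tie the weight $1/5$. Agent 1 gives it the weight $\varepsilon_t/5$, where $0<\varepsilon_t\le1$ decreases to zero. The graph is structurally balanced at every time. The tiers are $\{1,2\}$ and $\{3\}$, with powers $(1,1,\varepsilon_k)$ for the first, and the only possible cores are $\pm\{1^+,2^-\}$.

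The sequence $\{1^+,2^-,3^{s(k)}\}$ has cost $\sum_n\varepsilon_{T_n-1}\le1+\sum_n\varepsilon_{T_n}$. Conversely, take any sequence with trace $\{1^+,2^-\}$ and a large $n$. Either $3^{s(k)}\notin S_k$ for some $k\in\{T_n-1,T_n\}$, or agent 3 changes camp at time $T_n$. In both cases a term of (\ref{eq:cost}) is at least $\varepsilon_{T_n}/5$, and each term is used at most twice. So agents 1 and 2 polarize for almost all $x(0)$ if $\sum_n\varepsilon_{T_n}<\infty$, and otherwise all opinions tend to zero.

\section{Conclusion}\label{se:conclusion}

In a tiered trust--mistrust network, opinions survive exactly when some coalition keeps its power-weighted exposure, imbalance and turnover summable while retaining a member of its own tier. The minimal such groups settle on opposite values and bound everyone else. This turns the sufficient conditions of \cite{XCJ} into an exact criterion on a class that also includes reciprocal networks and networks with many time scales.

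Networks in which leadership changes hands forever need not be tiered, and Proposition \ref{prop:sharp} shows that the criterion can fail once power has infinite variation. We have not treated such networks, nor have we determined rates of convergence.

\appendices
\section{}
\noindent{\it Proof of Theorem \ref{thm:power}.} Apply Theorem \ref{thm:scale} with the scale of powers of $k$, so that each nonzero $g^\pm_{ij}(k)$ equals $k^{-\kappa}$. With $\mathbf e_i$ the standard basis vectors, let
\[
L_k=\sum_{i\ne j}\sum_{\sigma=\pm}g^\sigma_{ij}(k)\,\mathbf e_i(\mathbf e_i-\sigma\mathbf e_j)^T .
\]
We count in two ways the singular values of $kL_k$ that tend to zero.

\emph{Step 1: there are $N-n^*$ of them.} As in the signed matrix-tree theorem \cite{Ch82}, expand an $n\times n$ minor of $kL_k$ by linearity in its rows. Each term chooses one edge for each of $n$ listeners. If these edges contain a positive cycle, the rows $(\mathbf e_i-\sigma\mathbf e_j)^T$ of that cycle are dependent, and the term vanishes. Otherwise the edges form a selection, and the term is a constant times $k^{\rm score}$. For a principal minor the constant is $2^r$, where $r$ is the number of cycles, so no cancellation occurs.

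Let $s_n$ be the best score of a selection with $n$ edges, with $s_0=0$. The largest absolute $n\times n$ minor is thus comparable to $k^{s_n}$, and it is zero if no such selection exists. The product of the $n$ largest singular values is the norm of the $n$-th compound matrix, so it has the same order. The $n$-th singular value is therefore zero or comparable to $k^{s_n-s_{n-1}}$. It follows that $s_n-s_{n-1}$ is nonincreasing, and that it is nonnegative exactly for $n\le n^*$. This proves the count.

For the next steps, let $\bar g(i^\sigma,j^\tau)=g_{ij}^{\sigma\tau}(k)$ and $(Wf)_v=\sum_u\bar g(v,u)(f_v-f_u)$. If $y$ is the doubled vector of $x$, then $Wy$ is that of $L_kx$. Fix a tier $\ell$, with $\nu$ as in (\ref{eq:inv}), and let $f\ge0$ vanish outside $\bar\U_\ell$. Then
\begin{equation}\label{eq:a1}
\sum_{v\in\bar\U_\ell}\nu_v(Wf)_v=\sum_{v\in\bar\U_\ell,\,u\notin\bar\U_\ell}\nu_v\bar g(v,u)f_v\ge0 .
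\end{equation}
Applying this to $f^2$ and using $2f_v(f_v-f_u)=f_v^2-f_u^2+(f_v-f_u)^2$ gives
\begin{equation}\label{eq:a2}
\sum_{v\in\bar\U_\ell,\,u\in\bar\V}\nu_v\bar g(v,u)(f_v-f_u)^2\le2\sum_{v\in\bar\U_\ell}\nu_vf_v(Wf)_v .
\end{equation}
Each $\nu_v\bar g(v,u)$ is zero or comparable to a power of $k$. It is at least a constant times $1/k$ for essential pairs. For all other pairs, in all tiers, it is $O(k^{-1-2\epsilon})$ with some fixed $\epsilon>0$.

\emph{Step 2: $N-n^*\le d$.} Suppose not. Then there are vectors $x^{(k)}$ with $\|x^{(k)}\|_\infty=1$ and $kL_kx^{(k)}\to0$ that vanish at one prescribed agent of each $\C_a$. Along a subsequence their doubled vectors $y^{(k)}$ converge to some $y^*\ne0$. Let $\ell$ be the highest tier on which $y^*$ is not identically zero. Choose $v\in\bar\V_\ell$ and $\theta$ with $0<\theta<y^*_v$.

For large $k$ in the subsequence, $f=(y^{(k)}-\theta\one)^+$ vanishes outside $\bar\U_\ell$. Wherever $f>0$ we have $Wf\le Wy^{(k)}$. So the right side of (\ref{eq:a2}) is at most $o(1/k)$, and $(y^*-\theta\one)^+$ takes equal values on the two members of each essential pair. Hence $y^*>\theta$ on $E(v)$, which makes $E(v)$ a coalition in $\bar\U_\ell$. By Theorem \ref{thm:scale}, $E(v)$ contains a core. But $y^*$ vanishes at a vertex of every core, a contradiction.

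\emph{Step 3: $N-n^*\ge d$.} Fix $a$, and let $x^0$ be the initial state used for $\C_a$ in the proof of Theorem \ref{thm:main}(iii). Put $\lambda=k^{-1-\epsilon}$ and $x=\lambda(\lambda I+L_k)^{-1}x^0$. The matrix $\lambda(\lambda I+W)^{-1}$ is stochastic, so $\|x\|_\infty\le1$. Therefore $\|kL_kx\|_\infty=k\lambda\|x^0-x\|_\infty\to0$.

Let $\C_b$ be a core of tier $\ell$, and let $E=E(v)$ for some $v\in\C_b$. Put $c=1$ if $b=a$ and $c=0$ otherwise. With $y,y^0$ the doubled vectors of $x,x^0$, let $f=|y-c\one|$ and $f^0=|y^0-c\one|$ on $E$, and let both vanish elsewhere. The equation $(\lambda I+W)y=\lambda y^0$ gives
\[
\lambda f_u+(Wf)_u\le\lambda f^0_u+2\sum_{u'\notin E}\bar g(u,u')\qquad(u\in E),
\]
and the left side is nonpositive for $u\notin E$. Multiply by $\nu_u$, sum over $\bar\U_\ell$, and use (\ref{eq:a1}). Since no essential pair leaves $E$,
\[
\nu^Tf\le\nu^Tf^0+O(k^{-\epsilon}).
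\]
The vector $f^0$ is supported on tiers below $\ell$, so the right side tends to zero. Thus $y\to c$ on $\C_b$. The $d$ vectors $x$ obtained for $a=1,\ldots,d$ are therefore uniformly linearly independent for large $k$, and $kL_k$ tends to zero on their span. So at least $d$ singular values tend to zero. \hfill$\Box$

\end{document}
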